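# The Existence of Consistent Estimators for Kernel-Based System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bounded input and an integrable kernel, kernel-based identification has a unique solution on every finite record. This paper determines when stable systems can be recovered as the record grows. To each deterministic bounded input and sequence of sampling instants, in discrete or continuous time, we assign an excitation index $\kappa\in[0,1]$. Under white Gaussian noise, an estimator that converges in the $\mathscr L^1$ norm for every integrable impulse response exists if and only if $\kappa>0$. In that case, a kernel-based estimate with a data-dependent weighting converges almost surely, for any integrable kernel whose Hilbert space is dense in $\mathscr L^1$.

For discrete-time systems starting from rest, the condition says that no nonzero stable system has a square-summable response. Hence, when every output is measured, a finite-valued input suffices exactly when it is not eventually periodic. In steady state, on the other hand, some multisines distinguish all stable systems and still admit no such estimator. An exact condition is also given for an unknown past input. Finally, the standard unweighted estimate with an integrable kernel is consistent on its own Hilbert space in all identifiable experiments, irregular sampling included, if and only if the square root of the kernel diagonal is integrable.

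## I. Introduction

A basic question in system identification is which experiments allow a system to be recovered from noisy data [1]. For finitely many linear parameters and deterministic regressors, the answer is that the smallest eigenvalue of the information matrix must diverge, and least squares then converges [2]. For infinite impulse responses, the classical results give sufficient conditions, which combine spectral assumptions on the input with decay assumptions on the system [3]. The class of all bounded-input-bounded-output (BIBO) stable systems has mainly been studied under bounded adversarial noise. There, inputs containing all sign patterns give an asymptotic error proportional to the noise bound [4], exponentially long records are needed [5], [6], and linear algorithms are not robustly convergent [7].

Kernel-based identification, introduced by Pillonetto and De Nicolao [8] and surveyed in [9], estimates the impulse response by regularization in a reproducing kernel Hilbert space (RKHS). Khosravi and Smith [10] proved that this problem has a unique solution for every bounded input and integrable kernel. They later studied diagonally square root integrable kernels, which characterize the Gaussian priors with stable sample paths [11]. The structure of stable kernels and priors remains an active subject [12]–[14]. Consistency and convergence rates are known under distributional assumptions on the input and regularity assumptions on the system [15], [16].

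Uniqueness on each finite record does not tell us whether the solutions approach the true system. This paper settles that question in the setting of [10], with the error measured in the $\mathscr L^1$ norm, i.e., by the worst output error over inputs of unit amplitude. Theorem 4 gives a necessary and sufficient condition on the experiment for all stable systems to be consistently estimable. It also shows that a kernel-based estimator succeeds whenever any estimator does. Section V evaluates the condition under three kinds of initial conditions, and Theorem 11 gives the exact condition on the kernel for the unweighted estimate. To our knowledge, these characterizations are new.

The closest mathematical precedent is the work of Vinokurov, Petunin and Plichko on ill-posed problems. They characterize regularizable inverse operators through norming subspaces, i.e., subspaces of positive Dixmier characteristic (see the survey [17]). Our index adapts that idea. In their setting the data error tends to zero. Here the noise level is fixed, so only functionals that can be evaluated with vanishing variance may be counted. Our estimator uses Vapnik's insensitive loss [18] and a selection rule of Lepski's type [19].

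## II. Notation and Preliminaries

The time axis $\mathbb T$ is $\mathbb Z_+$ or $\mathbb R_+$, and $\mathbb T_\pm$ is correspondingly $\mathbb Z$ or $\mathbb R$. Integrals are over $\mathbb T$ unless otherwise indicated, and they denote sums in discrete time. A *stable system* is an element of the real space $\mathscr L^1=L^1(\mathbb T)$, whose norm is $\|\cdot\|_1$. The Euclidean norm is $\|\cdot\|$, and $(x)_+=\max\{x,0\}$. In a Hilbert space, $e\otimes e$ is the operator $f\mapsto\langle e,f\rangle e$. For $u\in L^\infty(\mathbb T_\pm)$ and $g\in\mathscr L^1$, we write
$$L^u_t(g)=\int g_s u_{t-s}\,ds .$$
We fix a dense sequence $(h_j)_{j\ge1}$ in the unit sphere of $\mathscr L^1$. The sphere has no isolated points, so every tail of this sequence is also dense.

## III. Kernel-Based System Identification

An *experiment* consists of a deterministic input $u\in L^\infty(\mathbb T_\pm)$ and deterministic sampling instants $t_1<t_2<\cdots$ in $\mathbb T$. With $L_i=L^u_{t_i}$, a stable system $g$ produces the measurements
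$$y_i=L_i(g)+w_i,\qquad i=1,2,\ldots$$
Let $\mathbf y_N=(y_i)_{i\le N}$ and $\Phi_Ng=(L_i(g))_{i\le N}$. For $c\in\mathbb R^N$, the functional $g\mapsto c^\top\Phi_Ng$ has norm $\|\Phi_N^*c\|_\infty$, where $(\Phi_N^*c)_s=\sum_i c_iu_{t_i-s}$ for $s\in\mathbb T$. A discrete-time experiment is *fully sampled* if $t_i=i-1$.

The noise is *admissible* if, for some finite $\sigma$,
$$\mathbb E\Big(\sum_{i\le N}c_iw_i\Big)^2\le\sigma^2\|c\|^2\qquad\text{for all }N\text{ and }c\in\mathbb R^N.$$
This includes zero-mean stationary noise with a bounded spectral density. By *Gaussian noise* we always mean independent zero-mean Gaussian variables with a common variance $\sigma^2>0$.

**Definition 1.** Let $k$ be a positive semidefinite kernel on $\mathbb T$, continuous if $\mathbb T=\mathbb R_+$, with RKHS $\mathscr H_k$ and sections $k_t=k(t,\cdot)$. It is *integrable* if $\|k\|_1:=\iint|k(s,t)|\,ds\,dt<\infty$. An integrable kernel is *dense* if $\mathscr H_k$ is dense in $\mathscr L^1$. It is *diagonally square root integrable* (DSRI) if $\int k(t,t)^{1/2}dt<\infty$.

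For example, the tuned/correlated kernel $e^{-\alpha\max(s,t)}$, $\alpha>0$, is DSRI. It is also dense, since its RKHS contains all finitely supported sequences, or all smooth compactly supported functions.

For $\lambda>0$, the standard kernel-based estimate solves
$$\min_{f\in\mathscr H_k}\ \|\Phi_Nf-\mathbf y_N\|^2+\lambda\|f\|_{\mathscr H_k}^2. \tag{1}$$

**Theorem 1** ([10, Theorem 7 and Corollary 8]). *Let $k$ be integrable. For every $v\in L^\infty(\mathbb T)$, the function $Kv:=\int k(\cdot,s)v_s\,ds$ belongs to $\mathscr H_k$, and $\langle Kv,f\rangle_{\mathscr H_k}=\int v_sf_s\,ds$ for all $f\in\mathscr H_k$. Moreover, (1) has a unique solution.*

Taking first $f=Kv$ and then $v=\operatorname{sign}f$ gives
$$\|Kv\|_{\mathscr H_k}^2=\iint v_sk(s,t)v_t\,ds\,dt,\qquad \|f\|_1\le\|k\|_1^{1/2}\|f\|_{\mathscr H_k}. \tag{2}$$
Let $\varphi_i\in\mathscr H_k$ represent $L_i$, and let $G_N=\sum_{i\le N}\varphi_i\otimes\varphi_i$. The solution of (1) is
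$$R_{N,\lambda}\mathbf y_N:=(G_N+\lambda)^{-1}\sum_{i\le N}y_i\varphi_i. \tag{3}$$

**Definition 2.** An *estimator* is a sequence of Borel maps $\hat g_N:\mathbb R^N\to\mathscr L^1$, evaluated at $\mathbf y_N$. The maps may depend on the experiment. The estimator is *consistent at $g$* if $\|\hat g_N-g\|_1\to0$ in probability when $g$ generates the data. It is *universally consistent* if this holds for every $g\in\mathscr L^1$. The experiment is *identifiable* if the space
$$\mathscr N=\Big\{h\in\mathscr L^1:\ \sum_iL_i(h)^2<\infty\Big\}$$
equals $\{0\}$.

Under Gaussian noise, the laws of the infinite records of $g$ and $g'$ are equivalent if $g-g'\in\mathscr N$, and mutually singular otherwise [20]. Identifiability therefore expresses that the infinite record distinguishes any two systems, and it is necessary for universal consistency. The remaining question is *for which experiments a universally consistent estimator exists*.

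## IV. Existence of Consistent Estimators

The answer is expressed through the optimal value of (1) on noise-free data, minimized over normalized integrable kernels.

**Definition 3.** For $h\in\mathscr L^1$, define $p_{N,\lambda}(h)\ge0$ by
$$p_{N,\lambda}(h)^2=\frac1\lambda\,\inf_{\|k\|_1\le1}\ \min_{f\in\mathscr H_k}\Big\{\|\Phi_N(f-h)\|^2+\lambda\|f\|_{\mathscr H_k}^2\Big\},$$
and let
$$\rho(h)=\inf_{\lambda>0}\ \sup_N\ p_{N,\lambda}(h),\qquad \kappa=\inf_{\|h\|_1=1}\rho(h).$$
We call $\kappa$ the *excitation index* of the experiment.

**Lemma 2.** *The following hold for every experiment.*

*i) For all $h$, $N$ and $\lambda$,*
$$p_{N,\lambda}(h)^2=\inf_{f\in\mathscr L^1}\big\{\|f\|_1^2+\lambda^{-1}\|\Phi_N(f-h)\|^2\big\}, \tag{4}$$
$$p_{N,\lambda}(h)=\max\big\{c^\top\Phi_Nh:\ \|\Phi_N^*c\|_\infty^2+\lambda\|c\|^2\le1\big\}. \tag{5}$$

*ii) The function $\rho$ is a seminorm, and*
$$\limsup_i|L_i(h)|\le\|u\|_\infty\,\rho(h),\qquad \rho(h)\le\operatorname{dist}(h,\mathscr N)\le\|h\|_1 .$$

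*iii) If $\rho(h)<\delta$, there are $C<\infty$ and $f_N\in\mathscr L^1$ such that*
$$\|f_N\|_1<\delta,\qquad\|\Phi_N(f_N-h)\|\le C\qquad\text{for all }N. \tag{6}$$

*Proof.* See Appendix A. ∎

Thus, when $\kappa=0$, large systems can be imitated by small ones on arbitrarily long records, with a discrepancy of bounded energy.

Next, we construct the estimator. Fix a dense integrable kernel $k$ and numbers $\lambda,\gamma>0$. Suppose that $\psi_j$ are linear functionals on $\mathscr L^1$ satisfying
$$\|\psi_j\|\le1,\qquad\psi_j(h_j)\ge\gamma\qquad(j\ge1). \tag{7}$$
Let $J_1\subseteq J_2\subseteq\cdots$ be finite sets with union $\mathbb N$, and let $z_j$ be real numbers. For $l\ge1$, define
$$x_{l,N}=\operatorname*{argmin}_{f\in\mathscr H_k}\ \sum_{j\in J_N}\big(|z_j-\psi_j(f)|-2^{-l}\big)_+^2+\lambda\|f\|_{\mathscr H_k}^2. \tag{8}$$
The objective is strongly convex, and it is continuous by (2). Hence the minimizer exists and is unique. The tolerance $2^{-l}$ is selected by the rule
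$$l_N=\max\big\{l\le N:\ \|x_{m,N}-x_{m+1,N}\|_1\le2^{1-m}/\gamma\ \text{ for all }1\le m<l\big\},\qquad \hat g_N=x_{l_N,N}. \tag{9}$$

**Lemma 3.** *If $g\in\mathscr L^1$ and $z_j-\psi_j(g)\to0$, then the sequence in (9) satisfies $\|\hat g_N-g\|_1\to0$.*

*Proof.* See Appendix B. ∎

We can now state the main theorem.

**Theorem 4** (Existence of Consistent Estimators). *Consider any experiment, in discrete or continuous time. Under Gaussian noise, a universally consistent estimator exists if and only if $\kappa>0$. More precisely:*

*i) Let $\kappa>0$, let $k$ be a dense integrable kernel, and let $\lambda>0$. There are data-dependent positive semidefinite matrices $W_N$ such that the unique solution $\hat g_N$ of*
$$\min_{f\in\mathscr H_k}\ (\Phi_Nf-\mathbf y_N)^\top W_N(\Phi_Nf-\mathbf y_N)+\lambda\|f\|_{\mathscr H_k}^2 \tag{10}$$
*satisfies $\|\hat g_N-g\|_1\to0$ almost surely, for every $g\in\mathscr L^1$ and every admissible noise.*

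*ii) Let $\kappa=0$ and let the noise be Gaussian. Suppose that an estimator is consistent on a dense subset of $\mathscr L^1$. Then, for every $g$ in a dense $G_\delta$ subset of $\mathscr L^1$, we have $\|\hat g_N\|_1\to\infty$ in probability along a subsequence.*

*Proof.* **Case I: $\kappa>0$.** Fix $\gamma\in(0,\kappa)$. For each $j$, we have $\sup_Np_{N,j^2}(h_j)\ge\kappa$. Let $N_j$ be the smallest $N\ge j$ with $p_{N,j^2}(h_j)\ge\gamma$, and let $c_j\in\mathbb R^{N_j}$ attain the corresponding maximum in (5). Define
$$\psi_j(f)=c_j^\top\Phi_{N_j}f,\qquad z_j=c_j^\top\mathbf y_{N_j},\qquad J_N=\{j:N_j\le N\}.$$
Then (7) holds and $\|c_j\|\le1/j$. The minimizers in (8) depend continuously on $\mathbf y_N$, so (9) defines an estimator. For admissible noise,
$$\mathbb E\sum_j\big(z_j-\psi_j(g)\big)^2\le\sigma^2\sum_jj^{-2}<\infty .$$
Therefore $z_j-\psi_j(g)\to0$ almost surely, and Lemma 3 gives the convergence.

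To obtain (10), put $r_j=z_j-\psi_j(\hat g_N)$ and $\mu_j=(1-2^{-l_N}/|r_j|)_+$, with $\mu_j=0$ if $r_j=0$. At $r_j$, the functions $r\mapsto(|r|-2^{-l_N})_+^2$ and $r\mapsto\mu_jr^2$ have the same derivative. Hence $\hat g_N$ is a stationary point of (10) for
$$W_N=\sum_{j\in J_N}\mu_jc_jc_j^\top,$$
where each $c_j$ is padded with zeros. By strong convexity, it is the unique solution.

**Case II: $\kappa=0$.** Let the estimator be consistent on a dense set $D$. Write $\mathbb P_g$ for the law of the data under $g$. For $m\in\mathbb N$, define
$$F_m=\big\{g\in\mathscr L^1:\ \mathbb P_g(\|\hat g_N\|_1\le m)\ge1/m\ \text{ for all }N\ge m\big\}.$$
The law of $\mathbf y_N$ is continuous in $g$ in total variation, so $F_m$ is closed.

Suppose that $F_m$ contains an open ball with center $g_0$ and radius $\delta$. Since $\kappa=0$, there is $h$ with
$$\rho(h)<\delta,\qquad\|h\|_1>m+\|g_0\|_1 .$$
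By Lemma 2(ii), these conditions are open, so we may assume that $g:=g_0+h\in D$. Take $f_N$ and $C$ from (6), and put $g_N=g_0+f_N$. Then $g_N\in F_m$ and $\|\Phi_N(g_N-g)\|\le C$.

On the first $N$ measurements, the likelihood ratio of $\mathbb P_{g_N}$ to $\mathbb P_g$ has second moment $\exp(\|\Phi_N(g_N-g)\|^2/\sigma^2)$ under $\mathbb P_g$. The Cauchy–Schwarz inequality therefore gives, for $N\ge m$,
$$m^{-2}\le\mathbb P_{g_N}(\|\hat g_N\|_1\le m)^2\le e^{C^2/\sigma^2}\,\mathbb P_g(\|\hat g_N\|_1\le m).$$
The last probability tends to zero, because $g\in D$ and $\|g\|_1>m$. This is a contradiction, so each $F_m$ is nowhere dense.

By Baire's theorem, the complement of $\bigcup_mF_m$ is a dense $G_\delta$ set. For $g$ in this set and each $m$, some $N\ge m$ satisfies $\mathbb P_g(\|\hat g_N\|_1\le m)<1/m$. This proves (ii), and in particular excludes universal consistency. ∎

The estimator in Case I uses a lower bound $\gamma$ on the index and the input up to time $t_N$. It needs neither the noise level nor a decay rate, and the true system need not belong to $\mathscr H_k$.

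## V. The Role of Initial Conditions

### A. Systems Starting from Rest

**Theorem 5.** *Let $\mathbb T=\mathbb Z_+$ and $u_t=0$ for $t<0$. Then $\rho(h)=\operatorname{dist}(h,\mathscr N)$. Consequently, $\kappa=1$ if the experiment is identifiable, and $\kappa=0$ otherwise.*

*Proof.* Let $\rho(h)<\delta$ and take $f_N$ from (6). A subsequence converges coordinatewise to some $f$, and $\|f\|_1\le\delta$ by Fatou's lemma. Each $L_i$ involves only finitely many coordinates, so $\|\Phi_n(f-h)\|\le C$ for every $n$. Hence $h-f\in\mathscr N$ and $\operatorname{dist}(h,\mathscr N)\le\delta$. The reverse inequality is in Lemma 2(ii). ∎

Thus a single procedure, that of Theorem 4 with $\gamma=1/2$, works for all identifiable discrete-time experiments from rest. For finite-valued inputs, the condition becomes explicit.

**Corollary 6.** *Consider a fully sampled discrete-time experiment from rest whose input takes finitely many values. Under Gaussian noise, a universally consistent estimator exists if and only if the input is not eventually periodic.*

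*Proof.* If $u$ eventually has period $q$, the filter with output $u_t-u_{t-q}$ is a nonzero element of $\mathscr N$.

Suppose that $u$ is not eventually periodic, and let $d$ be the smallest distance between its distinct values. For every $n$ and $T$, there are $t,t'\ge T$ such that
$$u_t\ne u_{t'},\qquad u_{t-s}=u_{t'-s}\quad(1\le s\le n).$$
Otherwise, from time $T$ on, each block of length $n$ would determine the next value. There are finitely many blocks, so $u$ would be eventually periodic. This is the argument of Morse and Hedlund [21].

Let $f\in\mathscr L^1$ be nonzero, with first nonzero coefficient $f_r$. For $n$ large enough,
$$|L^u_{t+r}(f)-L^u_{t'+r}(f)|\ge d|f_r|-2\|u\|_\infty\sum_{s>r+n}|f_s|\ge\tfrac12d|f_r|.$$
Since $T$ is arbitrary, the response of $f$ does not tend to zero. Hence $\mathscr N=\{0\}$, and Theorems 4 and 5 apply. ∎

For instance, unit pulses at the times $2^{2^n}$ identify every stable system, although the input energy up to time $N$ is only of order $\log\log N$.

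### B. Systems in Steady State

Without the assumption of rest, identifiability no longer suffices. Consider the fully sampled discrete-time experiment with input
$$u_t=\sum_{n\ge1}a_n\cos(\omega_nt+\theta_n),\qquad t\in\mathbb Z, \tag{11}$$
where $a_n>0$, $\sum_na_n<\infty$, and the frequencies $\omega_n\in(0,\pi)$ are distinct and dense in $[0,\pi]$.

**Theorem 7.** *The experiment (11) is identifiable. Moreover:*

*i) If $\pi,\omega_1,\omega_2,\ldots$ are linearly independent over $\mathbb Q$, then $\kappa=0$.*

*ii) If the frequencies include all dyadic rational multiples of $\pi$ in $(0,\pi)$, then $\kappa=1$.*

*Proof.* Write $\tilde f(\omega)=\sum_sf_se^{-\mathrm i\omega s}$. Expanding (11) into exponentials and applying dominated convergence to the sum over frequencies gives, for each $n$,
$$\Big|\frac1N\sum_{t<N}e^{-\mathrm i\omega_nt}L_t^u(f)-\frac{a_n}2e^{\mathrm i\theta_n}\tilde f(\omega_n)\Big|\le\varepsilon_{n,N}\|f\|_1, \tag{12}$$
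where $\varepsilon_{n,N}$ does not depend on $f$ and tends to zero as $N\to\infty$. The average in (12) has modulus at most $N^{-1/2}\|\Phi_Nf\|$. Hence $f\in\mathscr N$ implies $\tilde f(\omega_n)=0$ for all $n$. By density and continuity, $f=0$.

*i)* For $c\in\mathbb R^N$, there are summable complex numbers $b_n$ such that
$$(\Phi_N^*c)_s=\operatorname{Re}\sum_nb_ne^{-\mathrm i\omega_ns}.$$
By Kronecker's theorem, any finite number of the phases $e^{-\mathrm i\omega_ns}$ can be prescribed to arbitrary accuracy by a choice of $s\ge0$. Thus $\|\Phi_N^*c\|_\infty=\sum_n|b_n|$, and
$$c^\top\Phi_Nh=\operatorname{Re}\sum_nb_n\tilde h(\omega_n)\le\|\Phi_N^*c\|_\infty\|\tilde h\|_\infty .$$
By (5), $\rho(h)\le\|\tilde h\|_\infty$. The Rudin–Shapiro polynomials [22] provide $h$ with $\|h\|_1=2^m$ and $\|\tilde h\|_\infty\le2^{(m+1)/2}$. Hence $\kappa=0$.

*ii)* Let $\rho(h)<\delta$ and take $f_N$ from (6). By (12), $\tilde f_N(\omega_n)\to\tilde h(\omega_n)$ for every $n$. For $q=2^m$ and $0\le s<q$, define
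$$f^{[q]}_s:=\sum_{j\ge0}f_{s+jq}=\frac1q\sum_{r=0}^{q-1}\tilde f(2\pi r/q)\,e^{2\pi\mathrm irs/q}.$$
Apply this identity to $f_N-h$. By conjugate symmetry, all terms other than $r=0$ and $r=q/2$ tend to zero. Since $\sum_{s<q}|(f_N)^{[q]}_s|\le\delta$, we obtain, for $n\le q$,
$$\sum_{s<n}|h_s^{[q]}|\le\delta+\frac{2n}q\big(\delta+\|h\|_1\big).$$
Letting $q\to\infty$ and then $n\to\infty$ gives $\|h\|_1\le\delta$. Hence $\rho(h)=\|h\|_1$. ∎

Independent uniformly distributed frequencies fall under (i) almost surely. The inputs in (i) and (ii) are persistently exciting of every order and have the same closed spectrum. These properties therefore do not decide whether a universally consistent estimator exists.

### C. Unknown Past Input

We return to both time domains and assume that $t_i\to\infty$. Let $L_i^0$ be the functional obtained from $L_i$ by replacing the past $(u_t)_{t<0}$ with zero. Then
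$$|L_i(h)-L_i^0(h)|\le\|u\|_\infty\int_{s>t_i}|h_s|\,ds\to0. \tag{13}$$
Consequently, the number
$$\beta=\inf_{\|h\|_1=1}\ \limsup_i|L_i(h)|$$
does not depend on the past. For $b>0$, we call an experiment *$b$-rich* if, for every $N$ and $\epsilon\in\{-1,1\}^N$, some $f$ with $\|f\|_1=1$ satisfies $\Phi_Nf=b\epsilon$.

**Lemma 8.** *In a $b$-rich experiment, $\kappa\le\beta/b$. Moreover, no estimator that is linear in $\mathbf y_N$ is universally consistent.*

*Proof.* See Appendix C. ∎

**Theorem 9.** *Let $(u_t)_{t\ge0}$ be bounded and let $t_i\to\infty$.*

*i) If $\beta>0$, an estimator of the form (8)–(9) that does not use the past input converges almost surely in $\mathscr L^1$ to the true system, for every stable system, every bounded past, and every admissible noise.*

*ii) If $\beta=0$, then for every $b>0$ there is a past of amplitude at most $b$ for which no estimator is universally consistent under Gaussian noise, even if this past is known.*

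*Proof.* *i)* Let $a>0$ be the essential supremum of $|u_t|$ over $t\ge0$. For each $j$, choose $j^2$ indices $i\ge j$ with $|L_i^0(h_j)|\ge\beta/2$. On these indices, put $c_{j,i}=\operatorname{sign}(L_i^0(h_j))/(aj^2)$, and put $c_{j,i}=0$ elsewhere. Define
$$\psi_j=\sum_ic_{j,i}L_i^0,\qquad z_j=\sum_ic_{j,i}y_i,$$
and let $J_N$ consist of those $j$ whose chosen indices are all at most $N$. Then (7) holds with $\gamma=\beta/(2a)$. By (13),
$$|z_j-\psi_j(g)|\le\Big|\sum_ic_{j,i}w_i\Big|+\frac{\|u\|_\infty}a\int_{s>t_j}|g_s|\,ds .$$
Since $\|c_j\|=1/(aj)$, the first term is almost surely square-summable. The second tends to zero, and Lemma 3 applies.

*ii)* Enumerate all pairs $(N,\epsilon)$ with $\epsilon\in\{-1,1\}^N$. For each pair in turn, choose a set $I\subset\mathbb T$ as follows. In discrete time, it is one point. In continuous time, it is a bounded interval of positive length, shorter than the gaps between $t_1,\ldots,t_N$. Place $I$ so far to the right that the sets $t_i-I$, $i\le N$, lie to the left of zero and of all sets used earlier. Put $u=b\epsilon_i$ on $t_i-I$, and set the remaining past to zero.

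The normalized indicator $f$ of $I$ satisfies $\Phi_Nf=b\epsilon$, so the experiment is $b$-rich. Lemma 8 gives $\kappa=0$, and Theorem 4 applies. ∎

An unknown past therefore forces, under stochastic noise, the kind of input richness that appears in worst-case identification [4]. The counting argument below follows [5], [6].

**Corollary 10.** *Consider fully sampled discrete-time experiments.*

*i) If $(u_t)_{t\ge0}$ takes values in $\{-1,1\}$, it contains at least $\frac12e^{n\beta^2/2}$ distinct blocks of length $n$. In particular, $\beta>0$ requires exponentially many blocks.*

*ii) For almost every realization of independent symmetric signs $(u_t)_{t\in\mathbb Z}$, we have $\kappa=\beta=1$, but no linear estimator is universally consistent. In particular, this excludes (1) with any kernels and regularization weights chosen independently of the outputs.*

*Proof.* *i)* Let $B(n)$ be the number of blocks. Let the first $n$ coefficients of $h$ be independent symmetric signs divided by $n$, and let the others be zero. The maximal inequality for sub-Gaussian variables gives
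$$\beta\le\mathbb E\max_{t\ge n}|L_t^u(h)|\le\sqrt{2\ln(2B(n))/n}.$$

*ii)* Almost surely, every finite sign pattern occurs infinitely often in both the past and the future. The past makes the experiment $1$-rich. The future gives $\limsup_i|L_i(h)|=\|h\|_1$ for every $h$. Now apply Lemma 2(ii) and Lemma 8. ∎

In (ii), the realization is fixed first and the system then ranges over $\mathscr L^1$. This does not conflict with results that fix the system before drawing the input.

The Rudin–Shapiro sequence illustrates (i). It has the autocorrelation of white noise, but only $O(n)$ blocks of length $n$ [22], [23]. By Corollary 6, it permits universally consistent identification from rest. By Theorem 9, a past input of arbitrarily small amplitude can destroy this property.

## VI. Consistency of the Unweighted Estimate

Corollary 10 shows that (1) cannot replace (10) when the system ranges over all of $\mathscr L^1$. We now restrict the true system to $\mathscr H_k$. Under Gaussian noise, the condition $\mathscr N\cap\mathscr H_k=\{0\}$ is then necessary for any estimator to be consistent. The next theorem identifies the kernels for which (1) needs nothing more.

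**Theorem 11** (Consistency of the Unweighted Estimate). *Let $k$ be integrable and let the noise be Gaussian.*

*i) Suppose that $k$ is DSRI. In every experiment with $\mathscr N\cap\mathscr H_k=\{0\}$, the solution of (1) converges to $g$ almost surely in $\mathscr L^1$, for every $g\in\mathscr H_k$ and every fixed $\lambda>0$.*

*ii) Suppose that $k$ is not DSRI. There are $g\in\mathscr H_k$ and an experiment from rest, with $\kappa=1$ and possibly irregular sampling, such that (1) is inconsistent at $g$ for every deterministic sequence of weights $\lambda_N>0$.*

*Proof.* Inner products are those of $\mathscr H_k$. By (3), the error $g-R_{N,\lambda}\mathbf y_N$ equals $d_N-\nu_N$, where
$$d_N=\lambda(G_N+\lambda)^{-1}g,\qquad\nu_N=R_{N,\lambda}\mathbf w_N,\qquad \mathbf w_N=(w_i)_{i\le N}.$$
The reproducing property gives
$$\mathbb E\,\nu_N(t)^2=\sigma^2\big\langle k_t,G_N(G_N+\lambda)^{-2}k_t\big\rangle. \tag{14}$$

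**Case I: $k$ is DSRI.** We have $\|d_N\|_{\mathscr H_k}\le\|g\|_{\mathscr H_k}$ and
$$\|\Phi_Nd_N\|^2+\lambda\|d_N\|_{\mathscr H_k}^2=\lambda\langle g,d_N\rangle. \tag{15}$$
The right-hand side is bounded, so every weak subsequential limit of $d_N$ belongs to $\mathscr N\cap\mathscr H_k$. Hence $d_N\to0$ weakly, and (15) then gives convergence in norm.

Applying this conclusion to $k_t$ in place of $g$ shows that $\langle k_t,(G_N+\lambda)^{-1}k_t\rangle\to0$. Therefore (14) tends to zero. It is also bounded by $\sigma^2k(t,t)/\lambda$, so dominated convergence gives $\mathbb E\|\nu_N\|_1\to0$.

For almost sure convergence, let $(e_j)$ be an orthonormal basis of $\mathscr H_k$. Let $\zeta_j$ be independent standard Gaussian variables, independent of the noise. Since $\sum_je_j(t)^2=k(t,t)$, the DSRI property shows that the series
$$f=\sigma\lambda^{-1/2}\sum_j\zeta_je_j$$
converges in mean in $\mathscr L^1$. Gaussian conditioning gives, for either choice of sign,
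$$\mathbb E[f\mid\Phi_Nf\pm\mathbf w_N]=R_{N,\lambda}(\Phi_Nf\pm\mathbf w_N).$$
Conditional expectations of a Bochner integrable random element along an increasing filtration converge almost surely in norm [24, Ch. V]. Half the difference of these two sequences is $\nu_N$. Thus $\nu_N$ converges almost surely, necessarily to zero.

**Case II: $k$ is not DSRI.** We construct the experiment by appending segments to an input that is zero for $t\le0$, starting with $t_0=0$. Given $v$ with $\|v\|_\infty\le1$ and a positive integer $T$, a segment is defined by
$$t_{N+1}=t_N+T,\qquad u_{t_{N+1}-s}=v_s\quad(0\le s<T).$$
As $T\to\infty$, we have $L_{N+1}(h)\to\int v_sh_s\,ds$ for each $h\in\mathscr L^1$. Moreover, by (2),
$$\|\varphi_{N+1}-Kv\|_{\mathscr H_k}^2\le4\iint_{s,t\ge T}|k(s,t)|\,ds\,dt\to0 .$$
By Theorem 1, only zero is orthogonal to the range of $K$, so this range is dense. For any bounded $v$ and any positive integer $q\ge\|v\|_\infty^2$, appending $q$ long segments based on $v/\sqrt q$ adds approximately $Kv\otimes Kv$ to $G_N$. Therefore, any finite-rank positive operator can be added to $G_N$, up to an arbitrarily small error in operator norm.

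Fix $g=Kv^0$ with $\|g\|_{\mathscr H_k}=1$. At stage $m$, first append one segment whose functional is at least $1-1/m$ at $h_m$. Let $G'$ be the resulting operator, and put $\Lambda=\langle G'g,g\rangle+1$. Choose an orthonormal basis $(e_j)$ such that the span of $e_1,\ldots,e_r$ contains $g$ and the range of $G'$. Since $e_1,\ldots,e_r$ are integrable and $k$ is not DSRI, monotone convergence gives
$$\int\Big(\sum_{r<j\le n}e_j(t)^2\Big)^{1/2}dt\to\infty\qquad(n\to\infty).$$
Hence, for large $n$, the operator $G=G'+\Lambda\sum_{r<j\le n}e_j\otimes e_j$ satisfies
$$\langle Gg,g\rangle<\Lambda,\qquad\int\big\langle k_t,G(G+\Lambda)^{-2}k_t\big\rangle^{1/2}dt>1. \tag{16}$$
Both inequalities persist for nearby positive operators, the second by Fatou's lemma. We finish stage $m$ by appending segments so that (16) holds with $G=G_{N_m}$. In the complete experiment, $\|u\|_\infty\le1$ and $\limsup_i|L_i(h)|=\|h\|_1$ for all $h$. Thus $\kappa=1$ by Lemma 2(ii).

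Now consider $N=N_m$ and any $\lambda>0$. If $\lambda\ge\Lambda$, Jensen's inequality gives
$$\langle d_N,g\rangle\ge\frac\lambda{\lambda+\langle G_Ng,g\rangle}\ge\frac12 .$$
We also have $|\langle f,g\rangle|\le\|v^0\|_\infty\|f\|_1$ for $f\in\mathscr H_k$, and $\nu_N$ is symmetric. Hence the $\mathscr L^1$ error is at least $1/(2\|v^0\|_\infty)$ with probability at least $1/2$.

If $\lambda<\Lambda$, then (14) and (16) give $S:=\int(\mathbb E\,\nu_N(t)^2)^{1/2}dt>\sigma$. We have $\mathbb E\|\nu_N\|_1=\sqrt{2/\pi}\,S<\infty$ and $\mathbb E\|\nu_N\|_1^2\le S^2$. The Paley–Zygmund inequality yields
$$\mathbb P(\|\nu_N\|_1\ge\sigma/3)\ge1/(2\pi).$$
Since $\max_\pm\|d_N\pm\nu_N\|_1\ge\|\nu_N\|_1$, symmetry shows that the error is at least $\sigma/3$ with probability at least $1/(4\pi)$.

These bounds are independent of $m$ and $\lambda$, which proves (ii). ∎

Integrable kernels that are not DSRI exist [11]. A discrete-time example is the diagonal kernel with $k(t,t)=(1+t)^{-2}$. For these kernels, the solutions guaranteed by Theorem 1 can fail to converge even when the true system lies in the RKHS and $\kappa=1$.

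## VII. Conclusion

For a deterministic bounded input and white Gaussian noise, all stable systems can be estimated consistently in the $\mathscr L^1$ norm exactly when the excitation index is positive. In that case, every dense integrable kernel yields such an estimator after a data-dependent weighting of the residuals. The condition reduces to identifiability for discrete-time systems starting from rest, and it is strictly stronger in general. For the unweighted estimate on its own RKHS, diagonal square root integrability is the exact requirement for consistency in all identifiable experiments. These results concern convergence only; they do not provide rates or bounds on computational cost.

## Appendix

### A. Proof of Lemma 2

*i)* By (2), the left-hand side of (4) is at least the right-hand side. Conversely, let $f\in\mathscr L^1$ be nonzero, and continuous if $\mathbb T=\mathbb R_+$. The kernel $k(s,t)=f_sf_t/\|f\|_1^2$ satisfies $\|k\|_1=1$ and $\|f\|_{\mathscr H_k}=\|f\|_1$. Such functions are dense in $\mathscr L^1$, which proves (4).

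Equip $\mathscr L^1\times\mathbb R^N$ with the norm $(\|f\|_1^2+\|e\|^2)^{1/2}$. The surjection $(f,e)\mapsto\Phi_Nf+\sqrt\lambda\,e$ induces a quotient norm on $\mathbb R^N$. By (4), its value at $\Phi_Nh$ is $p_{N,\lambda}(h)$. Its dual norm is $(\|\Phi_N^*c\|_\infty^2+\lambda\|c\|^2)^{1/2}$, and finite-dimensional duality gives (5).

*ii)* The seminorms $\sup_Np_{N,\lambda}$ are bounded by $\|\cdot\|_1$ and decrease with $\lambda$. Their limit $\rho$ is therefore a seminorm. For $h'\in\mathscr N$, take $f=h-h'$ in (4), take the supremum over $N$, and let $\lambda\to\infty$. This gives $\rho(h)\le\|h-h'\|_1$.

Next, let $0<a<\limsup_i|L_i(h)|$. Choose $n$ indices with $|L_i(h)|\ge a$. Put $c_i=\operatorname{sign}(L_i(h))/n$ on them and $c_i=0$ elsewhere. By (5),
$$a\le\big(\|u\|_\infty^2+\lambda/n\big)^{1/2}\sup_Np_{N,\lambda}(h).$$
Letting $n\to\infty$ and then $\lambda\to\infty$ gives $a\le\|u\|_\infty\rho(h)$.

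*iii)* Choose $\lambda$ with $\sup_Np_{N,\lambda}(h)<\delta$. Then (4) gives (6) with $C=\delta\sqrt\lambda$. ∎

### B. Proof of Lemma 3

Every unit vector is the limit of a subsequence of $(h_j)$. Hence (7) implies
$$\limsup_j|\psi_j(h)|\ge\gamma\|h\|_1\qquad\text{for all }h\in\mathscr L^1. \tag{17}$$

Fix $l$. Let $\mathcal J_N$ be the objective in (8) and $V_N$ its minimum. By density, there is $f^0\in\mathscr H_k$ with $\|f^0-g\|_1\le2^{-l-1}$. Then $|z_j-\psi_j(f^0)|\le2^{-l}$ for all large $j$, so $\sup_N\mathcal J_N(f^0)<\infty$. Thus $V_N$ increases to a finite limit $V$. For $M\ge N$, strong convexity gives
$$V_M\ge\mathcal J_N(x_{l,M})\ge V_N+\lambda\|x_{l,M}-x_{l,N}\|_{\mathscr H_k}^2 .$$
Therefore $x_{l,N}$ converges to some $x_l$ in $\mathscr H_k$, and by (2) also in $\mathscr L^1$.

For $n\le N$, we have $\mathcal J_n(x_{l,N})\le V$. Letting $N\to\infty$ and then $n\to\infty$ gives
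$$\sum_j\big(|z_j-\psi_j(x_l)|-2^{-l}\big)_+^2\le V .$$
Together with $z_j-\psi_j(g)\to0$, this yields $\limsup_j|\psi_j(x_l-g)|\le2^{-l}$. By (17),
$$\|x_l-g\|_1\le2^{-l}/\gamma .$$

In particular, $\|x_m-x_{m+1}\|_1\le\frac32\,2^{-m}/\gamma<2^{1-m}/\gamma$ for every $m$. Hence, for each fixed $l$, we have $l_N\ge l$ for all large $N$. Summing the inequalities in (9) from $m=l$ then gives $\|\hat g_N-x_{l,N}\|_1\le4\cdot2^{-l}/\gamma$. Consequently,
$$\limsup_N\|\hat g_N-g\|_1\le5\cdot2^{-l}/\gamma .$$
Since $l$ is arbitrary, the claim follows. ∎

### C. Proof of Lemma 8

Richness implies $\|\Phi_N^*c\|_\infty\ge b\sum_i|c_i|$. Hence every feasible $c$ in (5) satisfies, for every $n$,
$$c^\top\Phi_Nh\le\lambda^{-1/2}\|\Phi_nh\|+b^{-1}\sup_{i>n}|L_i(h)|.$$
Take the supremum over $c$ and $N$, let $\lambda\to\infty$, and then let $n\to\infty$. This gives $\rho(h)\le b^{-1}\limsup_i|L_i(h)|$, and so $\kappa\le\beta/b$.

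For the second claim, we use the classical estimate behind the growth of the projection constant of $\ell^1_n$; compare [7] for adversarial noise. Suppose that $\hat g_N=\sum_{i\le N}y_i\xi_{N,i}$, with fixed $\xi_{N,i}\in\mathscr L^1$, is universally consistent. Subtracting the estimate for the zero system under the same noise shows that
$$S_Ng:=\sum_{i\le N}L_i(g)\xi_{N,i}\to g\qquad\text{for every }g\in\mathscr L^1 .$$
By the uniform boundedness principle, $\|S_N\|\le C$ for some $C$. Richness then gives $\|\sum_i\epsilon_i\xi_{N,i}\|_1\le C/b$ for all signs $\epsilon_i$.

Fix $n$. For $r=1,\ldots,n$, let $I_r=[r-1,r)\cap\mathbb T$ and $a_{ri}=\int_{I_r}\xi_{N,i}$. Let $\eta_r$ be independent symmetric signs. The Cauchy–Schwarz and Khintchine inequalities give
$$\sum_{r,i}|a_{ri}|\le\sqrt{2n}\;\mathbb E\sum_i\Big|\sum_r\eta_ra_{ri}\Big|\le\sqrt{2n}\,\max_\epsilon\Big\|\sum_i\epsilon_i\xi_{N,i}\Big\|_1\le\frac{C\sqrt{2n}}b .$$
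Therefore,
$$\sum_{r=1}^n\int_{I_r}S_N\mathbf 1_{I_r}=\sum_{r,i}L_i(\mathbf 1_{I_r})\,a_{ri}\le\frac{C\|u\|_\infty\sqrt{2n}}b .$$
The left-hand side tends to $n$ as $N\to\infty$. This is a contradiction for large $n$. ∎
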